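# Solution Sets of Complementarity Systems with Lipschitzian Error Bounds: A Characterization up to Slack Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which closed sets can be the solution set of a continuously differentiable complementarity system with a local Lipschitzian error bound, if slack variables depending Lipschitz continuously on the solution are permitted. Solutions may be degenerate and nonisolated. A closed set arises in this way near a given point if and only if its distance function, measured in the maximum norm in generic linear coordinates, is piecewise $C^1$ there. For semialgebraic, subanalytic and, more generally, definable sets, this holds if and only if every nearby point of the set has only finitely many limiting tangent cones. It follows that the error bound makes the solution set locally path connected, and a manifold on an open dense subset. For the sum of a $C^2$ function and a convex polyhedral function, we deduce that the local error bound for the proximal residual implies the local separation of stationary values, which is usually assumed in addition.

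**Keywords:** Lipschitzian Error Bound · Complementarity System · Degenerate Solution · Piecewise Smooth Function · Limiting Tangent Cone · Definable Set

## 1 Introduction

Let $g,h:\mathbb R^q\to\mathbb R^m$ be continuously differentiable. This paper is about the geometry of the solution set $Z$ of the complementarity system

$$g(u)\ge 0,\quad h(u)\ge 0,\quad g(u)^\top h(u)=0. \tag{1}$$

Its natural residual is $r(u):=\|\min\{g(u),h(u)\}\|$, with the minimum taken componentwise. The system satisfies a local Lipschitzian *error bound* at $u^*\in Z$ if

$$\exists\,\varepsilon,c>0:\quad \operatorname{dist}[u,Z]\le c\,r(u)\quad\forall u\in u^*+\varepsilon\mathbb B. \tag{2}$$

Here, $\|\cdot\|$, dist and the closed unit ball $\mathbb B$ are Euclidean. Conditions of this type replace nonsingularity in the analysis of Newton-type methods near nonisolated solutions [8,9]. Jelitte [16] studies them for the slack-variable reformulation $(g(u)-y,\,h(u)-z,\,\min\{y,z\})=0$. By the local Lipschitz continuity of $g$, $h$ and min, the error bound for this reformulation is equivalent to (2).

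For smooth equations, the geometric meaning of an error bound is known. It forces the solution set to be a $C^1$ manifold [4], and it is equivalent to noncriticality of the solution [15]. Conversely, every $C^1$ manifold is locally the zero set of a submersion. Thus, the sets that smooth equations can define with an error bound are exactly the manifolds. Extensions to constrained equations are given in [3,10], and the smooth theory covers nondegenerate solutions of (1), see [16, Theorem 1].

At a degenerate solution, where $g_i(u^*)=h_i(u^*)=0$ for some $i$, the solution set may branch and have corners. The available results then concern a given system. They include a reformulation of (2) as subtransversality [16], various sufficient conditions [5,11,13,16,24], and the equality of the tangent cone and the linearized cone under (2) [14]. To our knowledge, it has not been determined what takes the place of "manifold". This matters because the same set can be modeled in many ways. If (2) fails, one wants to know whether a better formulation exists, or whether the set itself is the obstacle.

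**Definition 1.** Let $S\subset\mathbb R^n$ be closed and $x^*\in S$. A *description* of $S$ at $x^*$ is a system (1) in the unknown $u=(x,w)\in\mathbb R^n\times\mathbb R^l$, $l\ge0$, together with a solution $u^*=(x^*,w^*)$, such that

$$Z\cap(X\times W)=\{(x,\omega(x))\mid x\in S\cap X\}$$

for some open neighborhoods $X$ of $x^*$ and $W$ of $w^*$, and some Lipschitz continuous mapping $\omega:S\cap X\to W$.

Every system (1) describes its own solution set, with $l=0$. The slack variables $y=g(u)$ and $z=h(u)$ above are of the kind permitted by the definition.

We characterize the sets that have a description satisfying (2). In Sect. 2, we show for arbitrary closed sets that such a description exists if and only if the distance to $S$ in a generic polyhedral norm is piecewise $C^1$ near $x^*$. In Sect. 3, we prove a purely geometric criterion for definable sets, in particular for semialgebraic and subanalytic ones: each point of $S$ near $x^*$ must have only finitely many limiting tangent cones, and this is also sufficient. In Sect. 4, we derive topological consequences of (2), and apply them to the separation assumption of Luo and Tseng [20] for $C^2$ objectives with a convex polyhedral term. The characterizations concern the existence of a good description. They do not decide whether a particular description satisfies (2).

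The results are analogous to known characterizations of manifolds by their squared distance function [23] and by their tangent cones [17]. Three ingredients of the proofs have predecessors. Piecewise smoothness is obtained from finitely many square subsystems, as Pang and Ralph [22] do for Euclidean projections under a constant rank condition. Lemma 3 adapts the max–min representation of piecewise affine functions [2,21]. The passage from minima and maxima to complementarity conditions is standard, cf. [12].

## 2 Lipschitzian Error Bounds and Piecewise Smooth Distances

From now on, $S\subset\mathbb R^n$ is closed and $x^*\in S$. We write $T_S(x)$ for the tangent cone [25, Definition 6.1], and convergence of sets is meant in the sense of Painlevé–Kuratowski. A continuous mapping is a *selection* of finitely many mappings if it agrees at each point with one of them. It is $PC^1$ *near* $x^*$ if, on some neighborhood of $x^*$, it is a selection of $C^1$ mappings.

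Given a description of $S$, put $\pi(x,w):=x$ and $F:=(g,h)$. The *active set* of $u\in Z$ is $A(u):=\{i\mid F_i(u)=0\}$, and $F_A$ collects the components of $F$ with indices in $A$. The directional derivative of $(y,z)\mapsto\min\{y,z\}$ at $F(u)$ depends only on $A=A(u)$, and we denote it by $\psi_A$. Its $i$-th component is $\min\{y_i,z_i\}$ if $g_i(u)=h_i(u)=0$. It is $y_i$ if only $g_i(u)$ vanishes, and $z_i$ if only $h_i(u)$ vanishes. For any point $u$ and any such set $A$, let

$$L_A(u):=\{v\mid \psi_A(F'(u)v)=0\}\supset\ker F_A'(u).$$

**Lemma 1.** *Suppose that a description of $S$ at $x^*$ satisfies* (2)*. Let $x\in S$ be sufficiently close to $x^*$, and let $x^k\to x$ in $S$ be such that all points $u^k:=(x^k,\omega(x^k))$ have the same active set $A$. Then, with $u:=(x,\omega(x))$, we have*

$$T_S(x^k)\to\pi(L_A(u)),$$

*and $\pi$ is injective on $\ker F_A'(u)$.*

*Proof.* For $t\searrow0$, we have $r(u^k+tv)=t\|\psi_A(F'(u^k)v)\|+o(t)$. Since $r$ is locally Lipschitz continuous, this gives $T_Z(u^k)\subset L_A(u^k)$. For large $k$, we can also apply (2) to $u^k+tv$, divide by $t$, and pass to a cluster point of the difference quotients of the nearest solutions. We obtain

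$$\operatorname{dist}[v,T_Z(u^k)]\le c\,\|\psi_A(F'(u^k)v)\|\quad\forall v.$$

As $F'$ and $\psi_A$ are continuous, the inclusion and the inequality together yield $T_Z(u^k)\to L_A(u)$.

Let $\Lambda$ be a Lipschitz constant of $x\mapsto(x,\omega(x))$. Then $T_S(x^k)=\pi(T_Z(u^k))$, and $\|v\|\le\Lambda\|\pi v\|$ holds on $T_Z(u^k)$, hence on $L_A(u)$. Both assertions follow. □

For a nonsingular matrix $Q\in\mathbb R^{n\times n}$, define

$$d_Q(x):=\min_{y\in S}\|Q(x-y)\|_\infty .$$

We call the minimizers *$Q$-nearest points* of $x$. They tend to $x^*$ when $x$ does. Let $\mathcal R$ consist of the rows of $Q$ and their negatives, so that $\|Qv\|_\infty=\max_{a\in\mathcal R}a^\top v$. A nonempty set $J\subset\mathcal R$ is *admissible* if it contains no pair $a,-a$. For such a set, put

$$E_J:=\{v\mid a^\top v=b^\top v\ \ \forall a,b\in J\}.$$

We say that $J$ *blocks* a cone $T$ if $\min_{a\in J}a^\top v\le0$ for all $v\in T$. This property passes to subcones and to limits of cones.

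If $y$ is a $Q$-nearest point of $x\notin S$, then $J(x,y):=\{a\in\mathcal R\mid a^\top(x-y)=d_Q(x)\}$ is admissible. Its definition and the first-order optimality condition at $y$ give

$$x-y\in E_{J(x,y)},\qquad J(x,y)\text{ blocks }T_S(y). \tag{3}$$

Finally, a nonsingular matrix $Q$ is *generic* for a subspace $V$ if any $\dim V$ of its rows are linearly independent as functionals on $V$. For a finite family of subspaces, this holds for all $Q$ outside the zero set of a nonzero polynomial.

**Lemma 2.** *If $Q$ is generic for $V$ and an admissible set $J$ blocks $V$, then $V\cap E_J=\{0\}$.*

*Proof.* If $|J|\le\dim V$, the elements of $J$ are linearly independent on $V$. Then some $v\in V$ has $a^\top v=1$ for all $a\in J$, which is impossible. Hence $|J|>\dim V$.

For $v\in V\cap E_J$, the numbers $a^\top v$, $a\in J$, have a common value. Applying the blocking property to $v$ and $-v$ shows that this value is zero. Thus, $v$ is annihilated by more than $\dim V$ rows of $Q$, and so $v=0$. □

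We can now show that the error bound makes the projection onto $S$ piecewise smooth. No constant rank condition is needed.

**Proposition 1.** *Suppose that a description of $S$ at $x^*$ satisfies* (2)*. For each $Q$ outside a proper algebraic subset of $\mathbb R^{n\times n}$, there are $C^1$ mappings $p_1,\dots,p_N$, defined near $x^*$, such that every $Q$-nearest point of every $x$ near $x^*$ is one of $p_1(x),\dots,p_N(x)$. In particular, $d_Q$ is $PC^1$ near $x^*$. If $g$ and $h$ are of class $C^k$, so are the mappings $p_j$.*

*Proof.* Let $Q$ be generic for all subspaces $V_A:=\pi(\ker F_A'(u^*))$, $A\subset\{1,\dots,2m\}$. For points $x\in S$, we use the identity mapping. To a point $x\notin S$ near $x^*$ and a $Q$-nearest point $y$, we assign the pair

$$(A,J):=\big(A(y,\omega(y)),\,J(x,y)\big).$$

There are finitely many pairs. After shrinking the neighborhood, every pair that occurs does so for a sequence $x^k\to x^*$ with $Q$-nearest points $y^k$.

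Fix such a pair. By (3) and Lemma 1, the set $J$ blocks $\pi(L_A(u^*))$, which contains $V_A$. Lemma 2 gives $V_A\cap E_J=\{0\}$. Consider the equations

$$F_i(u)=0\quad(i\in A),\qquad (a-b)^\top(x-\pi u)=0\quad(a,b\in J). \tag{4}$$

They hold at $(x^*,u^*)$. If $v$ lies in the kernel of their Jacobian with respect to $u$ at this point, then $v\in\ker F_A'(u^*)$ and $\pi v\in V_A\cap E_J$. Thus $\pi v=0$, and Lemma 1 gives $v=0$.

We can therefore select $n+l$ of the equations (4) with a nonsingular Jacobian. By the implicit function theorem, their solutions near $(x^*,u^*)$ form the graph of a mapping $u=P_{A,J}(x)$, which is as smooth as $F$. Whenever $x$ and $y$ have the pair $(A,J)$, the point $u=(y,\omega(y))$ solves (4). Hence $y=\pi P_{A,J}(x)$ if $x$ is close enough to $x^*$. This provides the mappings $p_j$.

The continuous function $d_Q$ is then a selection of the functions $x\mapsto a^\top(x-p_j(x))$, $a\in\mathcal R$. □

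For the converse, we have to express a piecewise smooth function through minima and maxima. The given pieces need not suffice for this purpose, as the function equal to $x^2$ for $x\ge0$ and to $0$ otherwise shows. We correct them by terms that vanish to first order on suitable sets.

**Lemma 3.** *Let $B\subset\mathbb R^n$ be nonempty, closed and convex. Let $\rho:B\to\mathbb R$ be a selection of functions $f_1,\dots,f_N\in C^1(\mathbb R^n)$ with bounded, uniformly continuous gradients. Then there are finitely many Lipschitz continuous functions $\phi_{ij}\in C^1(\mathbb R^n)$ such that*

$$\rho(x)=\max_j\min_i\phi_{ij}(x)\quad\forall x\in B.$$

*Proof.* Let $\eta$ be a common modulus of continuity of the gradients. We choose it bounded, continuous and nondecreasing, with $\eta(0)=0$ and $\eta(s)>0$ for $s>0$. Put $I(y):=\{i\mid f_i(y)\ge\rho(y)\}$. We claim that

$$\min_{i\in I(y)}f_i(x)\le\rho(x)+(N+1)\,\|x-y\|\,\eta(\|x-y\|)\quad\forall x,y\in B. \tag{5}$$

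For $x=y$, equality holds. Otherwise, put

$$x_t:=y+t(x-y),\qquad \epsilon:=\|x-y\|\,\eta(\|x-y\|),\qquad\sigma:=\rho(x)-\rho(y).$$

On $[0,1]$, the derivative of each function $t\mapsto f_i(x_t)$ ranges over an interval of length at most $\epsilon$. Hence, some $\tau\in(\sigma,\sigma+(N+1)\epsilon]$ lies in none of these $N$ intervals.

Let $\ell(t):=\rho(y)+\tau t$, and let $t_0$ be the largest $t\in[0,1]$ with $\rho(x_t)\ge\ell(t)$. Since $\tau>\sigma$, we have $t_0<1$ and $\rho(x_{t_0})=\ell(t_0)$. Some $f_i(x_t)$ agrees with $\rho(x_t)$ along a sequence $t\searrow t_0$. So $f_i(x_t)-\ell(t)$ vanishes at $t_0$ and has a nonpositive derivative there. By the choice of $\tau$, this derivative is negative on all of $[0,1]$. Therefore,

$$f_i(y)\ge\ell(0)=\rho(y),\qquad f_i(x)\le\ell(1)\le\rho(x)+(N+1)\epsilon,$$

which proves (5).

For each set $I$ that occurs as some $I(y)$, let $D_I$ be the closure of $\{y\in B\mid I(y)=I\}$, and put $\delta_I:=\operatorname{dist}[\cdot,D_I]$. From (5), we get

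$$\min_{i\in I}f_i\le\rho+(N+1)\,\delta_I\,\eta(\delta_I)\quad\text{on }B.$$

Take a regularized distance $\Delta_I$ [26, Chapter VI, Theorem 2]. It satisfies $\delta_I\le\Delta_I\le C\delta_I$, and it is smooth outside $D_I$, with $\|\nabla\Delta_I\|\le C$ and $\|\nabla^2\Delta_I\|\le C/\delta_I$. Define

$$\theta_I(x):=(N+1)\int_0^{2\Delta_I(x)}\eta(s)\,ds .$$

Then $\theta_I\ge(N+1)\delta_I\eta(\delta_I)$ and $\theta_I=o(\delta_I)$ as $\delta_I\to0$. Outside $D_I$, its gradient $2(N+1)\eta(2\Delta_I)\nabla\Delta_I$ is bounded and tends to zero with $\delta_I$. Thus, $\theta_I$ is Lipschitz continuous, of class $C^1$ on $\mathbb R^n$, and zero on $D_I$.

Consequently, $\min_{i\in I}(f_i-\theta_I)\le\rho$ on $B$, with equality at every $x$ for which $I(x)=I$. Taking the maximum over $I$ completes the proof. □

The first main result follows.

**Theorem 1.** *For a closed set $S\subset\mathbb R^n$ and $x^*\in S$, the following statements are equivalent:*

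1. *$S$ has a description at $x^*$ that satisfies the error bound* (2)*.*
2. *There are $c>0$ and a mapping $\Psi$, which is $PC^1$ near $x^*$, such that $\Psi$ vanishes on $S$ near $x^*$, and $\operatorname{dist}[x,S]\le c\|\Psi(x)\|$ for all $x$ near $x^*$.*
3. *For some nonsingular $Q$, the function $d_Q$ is $PC^1$ near $x^*$.*
4. *For every $Q$ outside a proper algebraic subset of $\mathbb R^{n\times n}$, the function $d_Q$ is $PC^1$ near $x^*$.*

*Proof.* Proposition 1 gives 1. ⇒ 4., and 4. ⇒ 3. is clear. For 3. ⇒ 2., take $\Psi:=d_Q$.

To prove 2. ⇒ 1., put $\rho:=\|\Psi\|_\infty$. On a small closed ball $B$ around $x^*$, this function vanishes on $S$, satisfies $\operatorname{dist}[\cdot,S]\le c'\rho$ for some $c'>0$, and is a selection of $C^1$ functions. After multiplication by a cutoff function, these have compact support. Lemma 3 gives $\rho=\max_j\min_i\phi_{ij}$ on $B$, and we use this formula to define $\rho$ on $\mathbb R^n$.

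The formula can be evaluated in $l\ge1$ steps. The $k$-th step computes $\omega_k(x)$ as the minimum or maximum of two terms $\alpha_k,\beta_k$. Each term is one of the values $\phi_{ij}(x)$ or the result of an earlier step, and $\omega_l=\rho$. The mapping $\omega=(\omega_1,\dots,\omega_l)$ is Lipschitz continuous.

In $\alpha_k$ and $\beta_k$, replace each earlier result $\omega_j(x)$ by a new unknown $w_j$. For $k=1,\dots,l$, put

$$(g_k,h_k):=\begin{cases}(\alpha_k-w_k,\ \beta_k-w_k)&\text{if step $k$ is a minimum},\\ (w_k-\alpha_k,\ w_k-\beta_k)&\text{if step $k$ is a maximum},\end{cases}$$

and let $g_{l+1}:=h_{l+1}:=w_l$. These functions are $C^1$ in $(x,w)$.

The number $|\min\{g_k,h_k\}|$ is the deviation of $w_k$ from the minimum or maximum of $\alpha_k,\beta_k$. Induction therefore gives $|w_k-\omega_k(x)|\le\sum_{j\le k}|\min\{g_j,h_j\}|$. Together with the last pair, we obtain

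$$\|w-\omega(x)\|+|\rho(x)|\le C\,r(x,w)\quad\forall (x,w). \tag{6}$$

It follows that $Z=\{(x,\omega(x))\mid\rho(x)=0\}$, so we have a description of $S$ at $x^*$.

For $x$ near $x^*$, let $y\in S$ be a Euclidean nearest point. Then $(y,\omega(y))\in Z$ and $\|x-y\|\le c'\rho(x)$. By (6) and the Lipschitz continuity of $\omega$, the distance from $(x,w)$ to $(y,\omega(y))$ is at most a constant multiple of $r(x,w)$. This is (2). □

Statement 2. shows that these properties persist at all points of $S$ near $x^*$.

Theorem 1 remains true if the derivatives of $g$, $h$ and of all pieces are required to be locally Lipschitz continuous, as is usual for quadratic convergence. Indeed, the implicit function theorem preserves this class. In Lemma 3, one can then take $\eta(s)=L\min\{s,1\}$, and the bound on $\nabla^2\Delta_I$ makes $\nabla\theta_I$ Lipschitz continuous.

For compact sets, the local descriptions can be merged into one with a global error bound.

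**Corollary 1.** *Let $S$ be nonempty and compact, and let the statements of Theorem 1 hold at each of its points. Then there is a system* (1) *on some $\mathbb R^n\times\mathbb R^l$ whose solution set is the graph of a Lipschitz continuous mapping on $S$, and which satisfies $\operatorname{dist}[u,Z]\le c\,r(u)$ for some $c>0$ and all $u$.*

*Proof.* Cover $S$ by finitely many open balls, on the $j$-th of which some $d_{Q_j}$ is a selection of $C^1$ functions. Take smooth functions $\chi_j\ge0$ with compact support in these balls, whose sum $\chi$ is at most $1$ everywhere and equals $1$ on $S$. Put

$$\rho(x):=\sum_j\chi_j(x)\,d_{Q_j}(x)+(1-\chi(x))\sqrt{1+\|x\|^2}.$$

This function vanishes on $S$ and dominates a positive multiple of $\operatorname{dist}[\cdot,S]$. It satisfies the assumptions of Lemma 3 with $B=\mathbb R^n$. The construction in the proof of Theorem 1 now applies on the whole space. □

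## 3 Lipschitzian Error Bounds and Limiting Tangent Cones

We turn to a criterion that involves only the tangent cones of $S$. For $x\in S$, let $\mathcal T(x)$ be the family of all limits of convergent sequences $T_S(x^k)$ with $x^k\to x$ in $S$. We call its members the *limiting tangent cones* at $x$. The cone $T_S(x)$ is one of them, and on a $C^1$ manifold it is the only one.

The nonempty closed cones in $\mathbb R^n$ form a compact metrizable space under set convergence [25, Theorems 4.18 and 4.42]. A diagonal argument therefore gives

$$y^k\to y,\quad T_k\in\mathcal T(y^k),\quad T_k\to T\quad\Longrightarrow\quad T\in\mathcal T(y). \tag{7}$$

The *lineality space* of a closed cone $T$ is $\operatorname{lin}T:=\{v\mid T+tv\subset T\ \ \forall t\in\mathbb R\}$. It is a subspace contained in $T$. Directly from the definition, we have

$$T_k\to T,\quad v^k\in\operatorname{lin}T_k,\quad v^k\to v\quad\Longrightarrow\quad v\in\operatorname{lin}T. \tag{8}$$

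*Definable* means definable in a fixed o-minimal structure over the real field [7]. Semialgebraic sets are definable, and so are compact subanalytic sets. Since our statements are local, intersecting with a closed ball covers all closed subanalytic sets. We use the following facts.

**(F1)** A definable set-valued mapping with nonempty values has a definable single-valued choice. The domain of a definable mapping can be partitioned into finitely many cells, compatible with finitely many given definable sets, on each of which the mapping is $C^1$ [7].

**(F2)** A definable set has a finite partition into definable $C^1$ manifolds (strata) with Whitney's property (a). That is, if points $y^k$ of one stratum converge to a point $y$ of a stratum $M$, then every limit of the tangent spaces at $y^k$ contains $T_M(y)$ [7].

**(F3)** A bounded definable set is a finite union of *quasiconvex* cells. This means that, for some constant $K$, any two points $x,y$ of a cell can be joined within it by a curve of length at most $K\|x-y\|$ [18]. Cells are either open or nowhere dense.

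**(F4)** Let $p$ and $P$ be continuous on a compact set, and suppose that $p(x)-p(y)-P(y)(x-y)=o(\|x-y\|)$ uniformly on this set. Then $p$ has a $C^1$ extension to $\mathbb R^n$ [27].

For a stratum $M$ of the closed set $S$ in (F2), we have

$$T_M(y)\subset\operatorname{lin}T_S(y)\quad\forall y\in M. \tag{9}$$

This is a form of the projection formula in [6], and we recall the argument. Regular normals to $S$ at a point are orthogonal to the stratum through that point. By property (a), all limiting normals at $y$ are orthogonal to $T_M(y)$. Hence, $T_M(y)$ lies in the regular tangent cone $\widehat T_S(y)$ [25, Theorem 6.28]. The definition of this cone gives $T_S(y)+\widehat T_S(y)\subset T_S(y)$, and (9) follows.

**Theorem 2.** *If $S$ is closed and definable, then the following statements are equivalent:*

1. *$S$ has a description at $x^*$ that satisfies the error bound* (2)*.*
2. *The family $\mathcal T(x)$ is finite for every $x\in S$ near $x^*$.*

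*The implication* 1. ⇒ 2. *holds for every closed set. In this case, $\mathcal T(x)$ has at most $3^m$ members for $x$ near $x^*$, and each of them is a finite union of convex polyhedral cones.*

*Proof.* Assume statement 1. Every sequence in $S$ converging to a point $x$ near $x^*$ has a subsequence with a constant active set, and at most $3^m$ active sets exist. By Lemma 1, every member of $\mathcal T(x)$ is one of the cones $\pi(L_A(x,\omega(x)))$. This proves statement 2. and the additional assertions.

Now assume statement 2. Choose $Q$ generic for the finitely many subspaces $\operatorname{lin}T$, $T\in\mathcal T(x^*)$. By Theorem 1, it suffices to show that $d_Q$ is $PC^1$ near $x^*$.

*Step 1: A uniform angle.* We claim that there are a closed ball $Y$ around $x^*$ and $\kappa>0$ with the following property. If $y\in S\cap Y$, $T\in\mathcal T(y)$, and an admissible set $J$ blocks $T$, then

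$$\|v\|\le\kappa\operatorname{dist}[v,E_J]\quad\forall v\in\operatorname{lin}T. \tag{10}$$

Otherwise, there are points $y^k\to x^*$, cones $T_k\in\mathcal T(y^k)$ blocked by one fixed $J$, and unit vectors $v^k\in\operatorname{lin}T_k$ with $\operatorname{dist}[v^k,E_J]\to0$. Along a subsequence, $T_k\to T$ and $v^k\to v$. By (7) and (8), we have $T\in\mathcal T(x^*)$ and $0\ne v\in\operatorname{lin}T\cap E_J$. Since $J$ blocks $T$, it blocks $\operatorname{lin}T$. This contradicts Lemma 2.

We shrink $Y$ so that $\mathcal T(y)$ is finite for all $y\in S\cap Y$.

*Step 2: Lipschitz continuous pieces of the projection.* Let $B$ be an open ball around $x^*$ such that all $Q$-nearest points of its elements lie in $Y$. Stratify $S$ as in (F2). By (F1), there is a definable mapping $p$ that assigns a $Q$-nearest point to each $x\in B\setminus S$.

By (F1) and (F3), a dense subset of $B\setminus S$ is the union of finitely many open quasiconvex sets $U$ with the following properties. On $U$, the mapping $p$ is $C^1$, it takes values in a single stratum, and $J(x,p(x))$ is a constant set $J$.

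Fix such a set $U$. From (9), and by differentiating the relation $x-p(x)\in E_J$ in (3), we get

$$p'(x)v\in\operatorname{lin}T_S(p(x)),\qquad v-p'(x)v\in E_J\qquad\forall x\in U,\ \forall v\in\mathbb R^n. \tag{11}$$

By (3), the set $J$ blocks $T_S(p(x))$. Hence (10) and (11) yield

$$\|p'(x)v\|\le\kappa\operatorname{dist}[p'(x)v,E_J]\le\kappa\|v\|.$$

As $U$ is quasiconvex, $p$ is Lipschitz continuous on $U$. Its restriction to $U$ thus extends continuously to $\overline U$, with values in $S\cap Y$. We denote the extension by $p_U$.

*Step 3: The derivative extends continuously.* Let $x\in\overline U$, and let $P$ be the limit of $p'(x^k)$ for some sequence $x^k\to x$ in $U$. Along a subsequence, $T_S(p(x^k))$ converges to a cone $T\in\mathcal T(p_U(x))$, and $J$ blocks $T$. By (8) and (11),

$$Pv\in\operatorname{lin}T,\qquad v-Pv\in E_J\qquad\forall v.$$

By (10), we have $\operatorname{lin}T\cap E_J=\{0\}$, so $P$ is uniquely determined by $T$. Since $\mathcal T(p_U(x))$ is finite, $p'$ has only finitely many cluster values at $x$.

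Surround these values by disjoint closed balls. As $p'$ is bounded, its values at points of $U$ near $x$ lie in these balls. By quasiconvexity, any two points of $U$ within distance $s$ of $x$ are joined by a curve in $U$ that stays within distance $(2K+1)s$ of $x$. For small $s$, the continuous mapping $p'$ cannot pass from one ball to another along this curve. Hence, there is exactly one cluster value.

It follows that $p'$ extends to a continuous, and thus uniformly continuous, mapping on $\overline U$.

*Step 4: Extension of the pieces.* Integrating $p'$ along the curves from (F3) gives

$$p(x)-p(y)-p'(y)(x-y)=o(\|x-y\|)$$

uniformly on $U$. By continuity, the extensions satisfy the same estimate on $\overline U$. So (F4) extends $p_U$ to a $C^1$ mapping on $\mathbb R^n$.

For $a\in J$, we have $d_Q(x)=a^\top(x-p_U(x))$ on $U$, hence on $\overline U$. The sets $\overline U$ cover $B\setminus S$, and $d_Q=0$ on $S$. Therefore, $d_Q$ is a selection of finitely many $C^1$ functions on $B$. □

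Polyhedrality is not assumed in statement 2. The theorem shows that it follows from finiteness. The next examples illustrate both sides of the criterion.

*Example 1 (sets with an error bound).* Near any of its points $x$, a semialgebraic curve consists of finitely many $C^1$ half-branches whose tangent lines converge at $x$. The same holds for the boundary of a closed semialgebraic subset of the plane. Hence, all closed semialgebraic curves in $\mathbb R^n$ and all closed semialgebraic subsets of $\mathbb R^2$ have descriptions satisfying (2).

So does the complex cusp $\{z_2^2=z_1^3\}\subset\mathbb C^2=\mathbb R^4$. It is a manifold away from the origin, and its only limiting tangent cone at the origin is $\mathbb C\times\{0\}$. No such description has $C^2$ data, however. For real $s\searrow0$, the value $d_Q(s,0)$ is of exact order $s^{3/2}$. By Proposition 1, $C^2$ data would make it a selection of $C^2$ functions, which is impossible.

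*Example 2 (a set without an error bound).* All tangent cones of the horn $\{x\in\mathbb R^3\mid x_1^2+x_2^2\le x_3^3\}$ are convex and polyhedral. They are the whole space, half-spaces, and a ray at the origin. Thus, the tangent cone formula [14] reveals no obstruction. But every half-space $\{v\mid v_1\cos\alpha+v_2\sin\alpha\le0\}$ is a limiting tangent cone at the origin. Consequently, no description of the horn at the origin satisfies (2), whatever the number of slack variables. By Theorem 1, no $PC^1$ residual provides an error bound there either.

*Example 3 (the role of the assumptions).*

(a) Finiteness at $x^*$ alone is not sufficient. The graph of $x_3\sqrt{x_1^2+x_2^2}$ has a single limiting tangent cone at the origin, since this function is strictly differentiable there. Its tangent cones at $(0,0,t,0)$, $t\ne0$, are not finite unions of polyhedral cones.

(b) Definability cannot be dropped from 2. ⇒ 1. The set $\{0\}\cup\{1/k\mid k\ge1\}$ has only the limiting tangent cones $\{0\}$ and $\mathbb R_+$. Theorem 3 below excludes a description at $0$ satisfying (2).

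(c) Slack variables are needed even for the union of the two coordinate axes in $\mathbb R^2$. With $l=0$ and (2), Lemma 1 gives $T_S(0)=L_A(0)$ for $A=A(0)$. Since $F_A'(0)v\ge0$ on this cone, which contains both axes, we get $F_A'(0)=0$. Then $T_S(0)=\mathbb R^2$, a contradiction.

## 4 Discussions for Solution Sets and Stationary Points

The solution set of a system (1) with $C^\infty$ data can be any closed set, as one sees by taking $g=h$ with a prescribed zero set. Under the error bound, a substantial part of the manifold property survives, without any definability assumption.

**Theorem 3.** *Let the statements of Theorem 1 hold at $x^*$. This is the case, in particular, if $S$ is the solution set of a system* (1) *that satisfies* (2) *at $x^*$. Then the following assertions are valid:*

1. *For each $\varepsilon>0$, every $x\in S$ sufficiently close to $x^*$ is joined to $x^*$ by a curve in $S$ of length at most $(1+\varepsilon)\|x-x^*\|$. Moreover, $S$ is locally path connected near $x^*$.*
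2. *Near $x^*$, the points around which $S$ is a $C^1$ manifold form an open and dense subset of $S$.*

*Proof.* Near $x^*$, some $d_Q$ is a selection of $C^1$ functions $f_i$. By continuity, we may assume that all of them vanish at $x^*$. Let $x\in S$ be near $x^*$, and put $v:=x^*-x$. For some $i$, we have $d_Q(x+tv)=f_i(x+tv)$ along a sequence $t\searrow0$.

Then $f_i(x)=0=f_i(x^*)$. The mean value theorem gives $\nabla f_i(x)^\top v=o(\|v\|)$, uniformly as $x\to x^*$. Taking nearest points of $x+tv$ along the sequence, we obtain $\operatorname{dist}[v,T_S(x)]=o(\|v\|)$.

Fix $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)\le1+\varepsilon$, and put

$$G(x):=(x^*-x)+\delta\|x^*-x\|\,\mathbb B.$$

Let $C$ be the intersection of $S$ with a sufficiently small closed ball around $x^*$. Then $G(x)$ meets $T_S(x)$ for all $x\in C$. At boundary points of the ball, all vectors in $G(x)$ point strictly inwards, so $G(x)$ also meets $T_C(x)$.

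The set $C$ is compact, and $G$ is continuous with compact convex values. By the viability theorem [1, Chapter 4], every point of $C$ is the initial value of a solution $x:[0,\infty)\to C$ of $\dot x\in G(x)$. Such a solution satisfies

$$\|x(t)-x^*\|\le e^{-(1-\delta)t}\|x(0)-x^*\|,\qquad\|\dot x(t)\|\le(1+\delta)\|x(t)-x^*\|.$$

It converges to $x^*$ and has the asserted length. The argument applies at all points of $S$ near $x^*$, which gives local path connectedness.

For assertion 2., take a description satisfying (2). In any small, nonempty, relatively open subset of $Z$ near $u^*$, choose a point $\bar u$ whose active set $A$ has the least cardinality. Active sets of nearby solutions are contained in $A$, and so they equal $A$. Thus, near $\bar u$, we have $Z=F_A^{-1}(0)$ and $r\le\|F_A\|$.

The smooth equation $F_A(u)=0$ therefore satisfies an error bound at $\bar u$, and its solution set is a $C^1$ manifold there [4]. The restriction of $\pi$ to this manifold has a Lipschitz continuous inverse, so it is an embedding. This proves density, and openness is clear. □

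The two assertions cannot be improved to local contractibility and to the manifold property almost everywhere.

*Example 4.* Let $\phi:\mathbb R\to\mathbb R_+$ be a $C^\infty$ function with a prescribed closed zero set $D$. Put $g(u):=u_2$ and $h(u):=\phi(u_1)-u_2$. Then $Z$ is the union of the graphs of $0$ and $\phi$, and

$$\operatorname{dist}[u,Z]\le\min\{|g(u)|,|h(u)|\}\le r(u)\quad\forall u\in\mathbb R^2.$$

For $D=\{0\}\cup\{1/k\mid k\ge1\}$, every neighborhood of the origin contains a loop that is not contractible in $Z$. If $D$ is nowhere dense and has positive measure, then $Z$ fails to be a manifold on the set $D\times\{0\}$ of positive length.

We finish with an application to optimization. Let $f:\mathbb R^n\to\mathbb R$ be of class $C^2$, and let $\varphi$ be a proper convex polyhedral function, such as the indicator function of a polyhedron or the $\ell_1$-norm. The stationary points of $f+\varphi$ form the zero set $S$ of

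$$R(x):=x-\operatorname{prox}_\varphi(x-\nabla f(x)).$$

The convergence theory of Luo and Tseng [20] rests on an error bound for $R$ and on a second assumption, the *separation* of stationary values. It requires that sufficiently close stationary points have equal objective values. The same two assumptions are used in [19] to obtain the Kurdyka–Łojasiewicz exponent $1/2$. In the present setting, the second one follows locally from the first.

**Corollary 2.** *Let $x^*\in S$, and suppose that $\operatorname{dist}[x,S]\le c\|R(x)\|$ for all $x\in\operatorname{dom}\varphi$ near $x^*$. Then $f+\varphi$ is constant on $S$ near $x^*$. If such an error bound holds at every point of a compact set $C\subset S$, then the separation property holds on $C$.*

*Proof.* The point $\hat x:=x-R(x)$ lies in $\operatorname{dom}\varphi$, and $R$ is locally Lipschitz continuous. Hence $\|R(\hat x)\|$ is at most a constant multiple of $\|R(x)\|$, and the error bound extends to all $x$ near $x^*$. Since $\operatorname{prox}_\varphi$ is piecewise affine, $R$ is $PC^1$. So statement 2. of Theorem 1 holds.

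By Theorem 3, every stationary point near $x^*$ is joined to $x^*$ by a curve $\gamma$ of finite length in $S$. We parametrize it by arc length.

For $x,y\in S$ near $x^*$, we have $-\nabla f(x)\in\partial\varphi(x)$. Convexity of $\varphi$ and Taylor's formula for $f$ give

$$(f+\varphi)(y)-(f+\varphi)(x)\ge-L\|y-x\|^2$$

with a constant $L$, and the same holds with $x$ and $y$ exchanged. Thus, the values of $f+\varphi$ at $\gamma(s)$ and $\gamma(t)$ differ by at most $L|s-t|^2$. It follows that $f+\varphi$ is constant along $\gamma$. The last assertion follows by compactness. □

A Lipschitz continuous gradient is not enough for this conclusion. Take $\varphi=0$, and let $f'$ be the distance function of $\{0\}\cup\{1/k\mid k\ge1\}$. Then the error bound holds with $c=1$, but $f$ is strictly increasing.

## Conclusion

Smooth equations with a Lipschitzian error bound define exactly the $C^1$ manifolds. We have identified the corresponding class for complementarity systems with $C^1$ data and Lipschitz continuous slack variables, including degenerate and nonisolated solutions. It consists of the closed sets whose distance function in a generic polyhedral norm is locally piecewise $C^1$. Among definable sets, these are the sets with finitely many limiting tangent cones at each point. This separates failures of the error bound that a reformulation can repair from those that are caused by the solution set.

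The repairing description is constructed from the set itself, so the construction is not a numerical procedure. For data of class $C^k$ with $k\ge2$, Proposition 1 gives a necessary condition, and we do not know whether it is also sufficient.
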